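\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Strong stationarity in disjunctive optimization: a complexity classification for affine data and a penalty method}
\author{Claude}
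\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local minimizers of problems with disjunctive constraints can violate strong stationarity and even its strict approximate version. For every constraint type, meaning a fixed finite union of rational polyhedra, we ask how hard it is to recognize the points where strong stationarity is necessary for optimality, and whether this necessity can be exploited without being recognized.

For affine data, recognition is trivial, coNP-complete, or $\Pi_2^p$-complete, according to an explicit condition on the tangent cones of the type. In the first two cases, a polynomial-time procedure finds a multiplier or a feasible descent direction at every such point. In the third case, this task is NP-hard, and unless $\mathrm{NP}=\mathrm{coNP}$, no necessary optimality condition with polynomially verifiable certificates implies strong stationarity at all these points.

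For nonlinear data and the types of the first two cases, we construct a penalty method whose feasible accumulation points are approximately Mordukhovich-stationary. They are strongly stationary whenever this is a necessary condition there and the infeasibility satisfies a local Polyak--\L ojasiewicz inequality. Complementarity and vanishing constraints belong to the second case, switching and or-constraints to the third.
\end{abstract}

\noindent\textbf{MSC (2020):} 49J53, 68Q17, 90C33, 90C46, 90C60

\section{Introduction}

We study optimization problems which, besides ordinary equations and inequalities, contain any number of constraints
\[
 F_i(x)\in D:=\bigcup_{j=1}^t D^j .
\]
Here $F_i\colon\R^n\to\R^s$ is continuously differentiable, and $D^1,\dots,D^t\subset\R^s$ are nonempty rational convex polyhedra. We call $D$ the \emph{type} of the constraints. This disjunctive model goes back to \cite{FKO}. Suitable types give complementarity, vanishing, switching, or-, and cardinality constraints.

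Two multiplier rules dominate the theory. Mordukhovich-stationarity (M-stationarity) holds at local minimizers under weak assumptions, and its approximate version needs none \cite{M20b}. However, it does not exclude feasible descent directions. Strong stationarity (S-stationarity) excludes them, but it can fail at local minimizers even for affine data. The usual conditions that make it necessary are of linear independence type, see \cite{BG,FKO,M20a,PF}. K\"aming and Mehlitz \cite{KM} introduced strict approximate S-stationarity (SAS-stationarity) as a sequential route to S-stationarity. They showed that it can fail at local minimizers too, and they left open the task of finding all tractable conditions that guarantee it, see \cite[Sections~3 and~6]{KM}.

Call a feasible point \emph{S-qualified} if it is S-stationary for every objective function that has a local minimum there. This is the weakest constraint qualification for S-stationarity. For affine data it is also the weakest one for SAS-stationarity. The open task leads to two questions. Can S-qualified points be recognized efficiently? If they cannot, is there still an efficient optimality condition that holds at all local minimizers and gives S-stationarity at all S-qualified points?

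We answer both questions for affine data and every type. The answers depend on how a tangent cone of $D$ meets the lines that are orthogonal to the corresponding regular normal cone. We call $D$ \emph{benign} if all these intersections are convex, or if all those with at least two points have a bounded complement in their line. Theorems~\ref{thm:recognition} and~\ref{thm:dichotomy} give the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
type & recognizing & finding a multiplier or descent\\
 & S-qualified points & at an S-qualified point\\
\hline
locally convex & trivial & polynomial time\\
benign, not locally convex & coNP-complete & polynomial time\\
not benign & $\Pi_2^p$-complete & NP-hard\\
\hline
\end{tabular}
\end{center}
Assume $\mathrm{NP}\neq\mathrm{coNP}$. Then a polynomially verifiable constraint qualification can cover all S-qualified points only in the locally convex case. The optimality condition sought in the second question exists exactly for the benign types. For these types we also treat nonlinear data. We give a penalty method whose S-qualified accumulation points are S-stationary, provided that the infeasibility satisfies a Polyak--\L ojasiewicz inequality there (Theorem~\ref{thm:penalty}).

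The closest optimality condition in the literature is the $\mathcal Q$-stationarity of Benko and Gfrerer \cite{BG}. It tests a few convex pieces and implies S-stationarity under an additional assumption on the chosen pieces. On the algorithmic side, the augmented Lagrangian method of \cite{JKMW} aims at M-stationary points. For complementarity constraints, Birgin and Mart\'inez \cite{BM} obtain S-stationary limits under linear independence. Nurkanovi\'c and Leyffer \cite{NL} exclude descent directions under a Mangasarian--Fromovitz condition, at the price of combinatorial subproblems. Randomized branch selection for linear and quadratic problems is studied in \cite{HLZZ}.

Our proofs use two earlier ideas. Passing to faces of a convex relaxation is classical in disjunctive programming \cite{Balas}. Intersections with lines govern the complexity of semilinear constraint satisfaction \cite{BJO,JT}, and one step of our procedure adapts the affine consistency algorithm of Jonsson and Thapper \cite{JT}. Those papers concern feasibility, which in the presence of affine inequalities is NP-hard for every nonconvex type. Our dividing line is different, because a reduction must produce instances whose convex relaxation is exact. Building such instances from an arbitrary type that is not benign is the main difficulty.

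Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:class} states and proves the classification, and Section~\ref{sec:penalty} develops the penalty method. The standard problem classes are treated in Section~\ref{sec:ortho}. Section~\ref{sec:final} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Fundamental notation}

We write $[q]:=\{1,\dots,q\}$ and use the Euclidean norm and the induced matrix norm. Cones contain the origin and need not be convex. The convex hull of a cone $C$ consists of the finite sums of its elements, and $C^\circ$ is its polar. For polyhedra, encoding lengths, and linear programming we refer to \cite{Schrijver}.

Let $R$ be a convex polyhedral cone with lineality space $U:=R\cap(-R)$. An \emph{edge} of $R$ is a face of dimension $\dim U+1$, so it has the form $U+\R_+e$. Every face is the sum of $U$ and the edges it contains. If a sum of elements of $R$ lies in a face, then so does each summand.

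A nonempty set described by a Boolean combination of rational linear inequalities contains a rational point. This gives the following observation.

\begin{lemma}\label{lem:gap}
Let $C$ be a nonconvex finite union of rational convex polyhedral cones. There are rational $a,b\in C$ such that, for $\tau_1,\tau_2\ge0$, we have $\tau_1a+\tau_2b\in C$ if and only if $\tau_1\tau_2=0$.
\end{lemma}
\begin{proof}
Since $C$ is closed and nonconvex, it contains two points whose midpoint is not in $C$. They can be chosen rational. The segment between them meets $C$ in finitely many closed segments with rational endpoints. Let $a,b$ be the endpoints of a gap between these segments.
\end{proof}

We use two complete problems besides 3-SAT. Deciding whether $\forall u\,\exists v\,\psi(u,v)$ holds for a 3-CNF formula $\psi$ is $\Pi_2^p$-complete \cite{Stockmeyer,Wrathall}. Deciding whether a digraph contains node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, for four given distinct nodes, is NP-complete \cite{FHW}.

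\subsection{Variational analysis}

For a closed set $\Omega$ and $y\in\Omega$, the tangent cone is $T_\Omega(y)$, the regular normal cone is $\widehat N_\Omega(y)=T_\Omega(y)^\circ$, and the limiting normal cone is $N_\Omega(y)$, see \cite{RW}. The set of nearest points to $v$ in $\Omega$ is $\Pi_\Omega(v)$. Each $y\in\Pi_\Omega(v)$ satisfies $v-y\in\widehat N_\Omega(y)$.

Fix systems of inequalities for the polyhedra $D^j$. For $y\in D$, the sets $D-y$ and $T_D(y)$ agree near the origin. The cone $T_D(y)$ is the union of its \emph{pieces} $T_{D^j}(y)$, where $y\in D^j$. These pieces are determined by the signs of the slacks of the defining inequalities at $y$. Hence $D$ has finitely many tangent cones, and each occurs at a rational point. The subspace
\[
 W_D(y):=\widehat N_D(y)^\perp
\]
is the lineality space of $\conv T_D(y)$. We call $D$ \emph{locally convex} if all its tangent cones are convex.

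\section{A classification of disjunctive constraints}\label{sec:class}

For a fixed type $D$, we consider
\begin{equation}\label{eq:DP}\tag{DP}
 \min_x\ f(x)\quad\text{s.t.}\quad F(x):=(F_1(x),\dots,F_q(x))\in\Gamma:=\Gamma_1\times\dots\times\Gamma_q,
\end{equation}
where $f$ and $F$ are continuously differentiable and each $\Gamma_i$ is $D$, $\R_-$, or $\{0\}$. The feasible set is denoted by $X$. We recall the stationarity concepts used in \cite{KM}.

\begin{definition}
A point $\bar x\in X$ is
\begin{enumerate}
\item \emph{M-stationary} if $-\nabla f(\bar x)\in F'(\bar x)^\top N_\Gamma(F(\bar x))$;
\item \emph{S-stationary} if $-\nabla f(\bar x)\in F'(\bar x)^\top\widehat N_\Gamma(F(\bar x))$;
\item \emph{AM-stationary} if $\nabla f(x^k)+F'(x^k)^\top\lambda^k\to0$ for some $x^k\to\bar x$, $\Gamma\ni y^k\to F(\bar x)$, and $\lambda^k\in N_\Gamma(y^k)$;
\item \emph{SAS-stationary} if the same convergence holds for some $x^k\to\bar x$ and $\lambda^k\in\widehat N_\Gamma(F(\bar x))$.
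\end{enumerate}
\end{definition}

\begin{definition}
A point $\bar x\in X$ is \emph{S-qualified} if it is S-stationary for every continuously differentiable $f$ for which it is a local minimizer of \eqref{eq:DP}.
\end{definition}

S- and SAS-stationarity agree at the AS-regular points of \cite{KM}, see \cite[Proposition~3.14]{KM}. In particular, they agree for affine $F$, since $F'(\bar x)^\top\widehat N_\Gamma(F(\bar x))$ is closed. All results below on affine data therefore hold for SAS-stationarity as well.

Given $\bar x\in X$, put $c:=\nabla f(\bar x)$, $A_i:=F_i'(\bar x)$, $T_i:=T_{\Gamma_i}(F_i(\bar x))$, and
\[
 L:=\{d\mid A_id\in T_i,\ i\in[q]\},\qquad
 R:=\{d\mid A_id\in\conv T_i,\ i\in[q]\}.
\]
Let $U$ be the lineality space of $R$. If $F$ is affine, then $X-\bar x$ and $L$ agree near the origin. The next lemma collects standard consequences of polarity; compare \cite{PF}.

\begin{lemma}\label{lem:criterion}
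Let $\bar x\in X$.
\begin{enumerate}
\item The point $\bar x$ is S-stationary if and only if $c^\top d\ge0$ for all $d\in R$.
\item If $\bar x$ is S-qualified, then $\conv L=R$. The converse holds if $T_X(\bar x)=L$, in particular for affine $F$.
\item We have $\conv L=R$ if and only if $\conv(L\cap U)=U$ and $L\cap(e+U)\ne\emptyset$ for every edge $U+\R_+e$ of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Farkas' lemma gives $R^\circ=F'(\bar x)^\top\widehat N_\Gamma(F(\bar x))$, which proves (a). By \cite[Theorems~6.11 and~6.12]{RW}, the negative gradients of the smooth functions with a local minimum on $X$ at $\bar x$ form the cone $T_X(\bar x)^\circ$. So $\bar x$ is S-qualified if and only if $R$ lies in the closed convex hull of $T_X(\bar x)$. Since $T_X(\bar x)\subset L\subset R$ and $\conv L$ is closed, (b) follows. Assertion (c) follows from the properties of faces recalled in Section~\ref{sec:prelim}.
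\end{proof}

\subsection{The main results}

The classification rests on the following notion.

\begin{definition}\label{def:benign}
A \emph{section} of $D$ is a set
\[
 \{\tau\in\R\mid v+\tau w\in T_D(y)\},\qquad y\in D,\quad v\in\R^s,\quad w\in W_D(y).
\]
The type $D$ is \emph{benign} if at least one of the following conditions holds.
\begin{enumerate}[label=(\Roman*)]
\item Every section is convex.
\item Every section with at least two points has a bounded complement.
\end{enumerate}
\end{definition}

A convex tangent cone only yields the sections $\emptyset$ and $\R$. Thus locally convex types satisfy both conditions.

An \emph{affine instance} consists of a problem \eqref{eq:DP} with rational affine $f$ and $F$ and a rational point $\bar x\in X$. The type $D$ is fixed and is not part of the input.

\begin{theorem}\label{thm:recognition}
Consider the problem of deciding whether the point of an affine instance is S-qualified.
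\begin{enumerate}
\item If $D$ is locally convex, the answer is always affirmative.
\item If $D$ is benign but not locally convex, the problem is coNP-complete. This holds even for instances with a single constraint of type $D$.
\item If $D$ is not benign, the problem is $\Pi_2^p$-complete.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dichotomy}
The following statements hold for affine instances.
\begin{enumerate}
\item If $D$ is benign, there is a polynomial-time algorithm that returns an S-stationarity multiplier, returns a feasible descent direction, or correctly reports that $\bar x$ is not S-qualified.
\item If $D$ is not benign, there is a polynomial-time map from 3-CNF formulas $\psi$ to affine instances with the following properties. The point $\bar x$ is never S-stationary. It is S-qualified if $\psi$ is satisfiable, and it is a local minimizer otherwise.
\end{enumerate}
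\end{theorem}

In case (b), a feasible descent direction exists exactly if $\psi$ is satisfiable, and a proposed direction is easy to check. So finding one is NP-hard even under the promise that $\bar x$ is S-qualified.

To draw the consequence for stationarity concepts, call a set of affine instances an \emph{optimality condition} if it contains all instances whose point is a local minimizer. Call it \emph{S-exact} if, in each of its instances, the point is S-stationary whenever it is S-qualified.

\begin{corollary}\label{cor:conditions}
If $D$ is benign, there is an S-exact optimality condition that can be decided in polynomial time. Otherwise, every S-exact optimality condition is coNP-hard, and none lies in NP unless $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}
\begin{proof}
For benign $D$, take the instances on which the algorithm of Theorem~\ref{thm:dichotomy}(a) returns no descent direction. Otherwise, an S-exact optimality condition contains the instance from Theorem~\ref{thm:dichotomy}(b) if and only if $\psi$ is unsatisfiable.
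\end{proof}

\subsection{Descent directions for benign types}

This subsection only uses first-order data, so $F$ may be nonlinear.

\begin{lemma}\label{lem:lineality}
If $D$ is benign, then $W_D(y)\subset T_D(y)$ for all $y\in D$. Consequently, $U\subset L$.
\end{lemma}
\begin{proof}
Put $C:=T_D(y)\cap W_D(y)$. As $W_D(y)$ is a face of $\conv T_D(y)$, it equals $\conv C$. For $a,b\in C$, the section with $v=a$ and $w=b-a$ contains $0$ and $1$. Under (I), the cone $C$ is therefore convex. Under (II), we get $a+\tau(b-a)\in C$ for large $\tau$, hence $b-a\in C$, and $C$ is a subspace. In both cases $C=W_D(y)$. Finally, $A_i$ maps $U$ into the lineality space of $\conv T_i$.
\end{proof}

Fix a finite set $H=-H\subset\Q^s$ such that all pieces of the cones $T_D(y)$ and all cones $\conv T_D(y)$ are described by inequalities $h^\top v\le0$ with $h\in H$. For ordinary equations and inequalities, use $\{1,-1\}$ in place of $H$. For each \emph{label} $\iota=(i,h)$, put $a_\iota:=A_i^\top h$ and $-\iota:=(i,-h)$. We call $d\mapsto a_\iota^\top d$ a \emph{form of block $i$}. Whether $A_id\in T_i$ holds depends only on the signs of these forms at $d$.

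For a set $I$ of labels, define
\[
 C(I):=\{d\mid a_\iota^\top d\le0,\ \iota\in I\},\qquad Q(I):=\{d\in C(I)\mid c^\top d<0\}.
\]
The set $I_0:=\{(i,h)\mid h\in T_i^\circ\}$ satisfies $C(I_0)=R$.

\begin{algorithm}\label{alg:descent}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item Set $I:=I_0$. If $Q(I)=\emptyset$, stop and report S-stationarity.
\item For each $\iota\in I_0$ in turn, add $-\iota$ to $I$ if $Q(I\cup\{-\iota\})\neq\emptyset$.
\item For each $i\in[q]$ in turn, add to $I$ at once all labels $\iota=(i,h)$ for which $a_\iota^\top d\le0$ holds on $\{d\in Q(I)\mid A_id\in T_i\}$. Repeat this sweep until it leaves $I$ unchanged. If then $Q(I)=\emptyset$, stop and report failure.
\item Put $V:=\{w\mid c^\top w=0,\ a_\iota^\top w=0\text{ for }\iota\in I\}$ and $J:=\emptyset$. For each label $\iota$ in turn, add $\iota$ to $J$ if some $w\in V$ satisfies $a_{\iota'}^\top w<0$ for all $\iota'\in J\cup\{\iota\}$. Return $I^*:=I\cup J$.
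\end{enumerate}
\end{algorithm}

Each decision of the algorithm reduces to \emph{tests} for the solvability of a system
\begin{equation}\label{eq:test}
 M_1d\le0,\qquad M_2d<0,
\end{equation}
whose rows are among the $a_\iota^\top$ and $\pm c^\top$, with at least one strict row. In Step~3, a label needs one test for each piece of $T_i$. There are $O(q)$ labels and hence $O(q)$ sweeps, so $O(q^2)$ tests suffice.

\begin{proposition}\label{prop:descent}
Let $D$ be benign and $\bar x\in X$. Algorithm~\ref{alg:descent} stops in Step~1 if and only if $\bar x$ is S-stationary. If it reports failure, then $\conv L\ne R$. If it returns $I^*$, then $\emptyset\ne Q(I^*)\subset L$.
\end{proposition}
\begin{proof}
The first claim is Lemma~\ref{lem:criterion}(a). Suppose that Step~2 is reached, and let $\Phi:=C(I)$ at its end. This is a face of $R$ that contains a descent direction, meaning a vector $d$ with $c^\top d<0$. No proper face of $\Phi$ contains one. Indeed, a proper face lies in the kernel of a form with label $\iota\in I_0$ that does not vanish on $\Phi$, and $-\iota$ was rejected. Since $\Phi$ is the sum of $U$ and its edges, either $\Phi=U$, or
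\begin{equation}\label{eq:edge}
 \Phi=U+\R_+e,\qquad c\perp U,\qquad c^\top e=-1.
\end{equation}

Step~3 does not change $Q(I)\cap L$. Step~4 preserves nonemptiness: if $d\in Q(I)$ and $w\in V$ satisfies the strict inequalities labeled by $J$, then $d+\tau w\in Q(I^*)$ for large $\tau$. If $\Phi=U$, the claims now follow from Lemma~\ref{lem:lineality}.

Assume \eqref{eq:edge}. Failure implies $L\cap(e+U)=\emptyset$, so $\conv L\neq R$ by Lemma~\ref{lem:criterion}(c). It remains to prove $Q(I^*)\subset L$ if there is no failure. During Step~3, put
\[
 E:=\{d\in C(I)\mid c^\top d=-1\}\subset e+U,\qquad E_i:=\{d\in E\mid A_id\in T_i\}.
\]
The set $Q(I)$ consists of the positive multiples of the points of $E$. For an ordinary constraint, $E_i=E$. For a constraint of type $D$, the condition $A_id\in T_i$ defines a section on each line in $e+U$. At the end of Step~3,
\begin{equation}\label{eq:fixed}
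 \text{every form of block $i$ that is nonpositive on $E_i$ is nonpositive on $E$.}
\end{equation}
In particular, $E_i\ne\emptyset$. Otherwise all forms of block $i$ would vanish on $E$, which would give $E_i=E\neq\emptyset$.

\emph{Case (I).} Each $E_i$ is a convex finite union of polyhedra, hence a polyhedron. We show $E_i=E$ at the end of Step~3. Choose $d^0\in E_i$ at which the only vanishing forms of block $i$ are those that vanish on all of $E_i$. By \eqref{eq:fixed}, these vanish on $E$. The points of $E$ near $d^0$ thus have the same signs as $d^0$ and belong to $E_i$. Hence $\dim E_i=\dim E$.

If $E_i\ne E$, some facet of $E_i$ meets the relative interior of $E$. In this intersection, choose $d^1$ at which the only vanishing forms of block $i$ are those that vanish on the whole facet. Since $d^1$ is a limit of points of $E\setminus E_i$, one of these forms does not vanish on $E$. Its kernel meets $\aff E$ in the affine hull of the facet. So the form or its negative is nonpositive on $E_i$, while it takes both signs on $E$. This contradicts \eqref{eq:fixed}. Therefore $E\subset L$.

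\emph{Case (II).} We claim that $E$ stays an affine subspace during Step~3 and that processing block $i$ replaces it by $\aff E_i$. Initially $E=e+U$. Suppose that $E$ is affine. The pieces of $T_i$ write $E_i$ as a finite union of nonempty polyhedra $P$, each cut out of $E$ by forms of block $i$. By (II), the line through two points of $E_i$ lies in $E_i$ apart from a bounded set. Therefore
\begin{equation}\label{eq:rec}
 \R_+(E_i-E_i)\subset\bigcup_P\operatorname{rec}P,
\end{equation}
where $\operatorname{rec}P$ is the recession cone. For the same reason, every form that is nonpositive on $E_i$ is constant on $E_i$. So the added inequalities hold on $\aff E_i$.

Let $P_0$ have the largest dimension among the polyhedra $P$. If some $d\in E_i$ were outside $\aff P_0$, then $\R_+(P_0-d)$ would have dimension $\dim P_0+1$, contradicting \eqref{eq:rec}. Hence $\aff E_i=\aff P_0$. This set is cut out of $E$ by the implicit equations of $P_0$, and both labels of each such equation are added. This proves the claim.

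At the end of Step~3, we thus have $\aff P_0=E$ for each $i$. The forms labeled by $I$ are bounded above on $E$, hence constant, so $V=E-E=\R_+(P_0-P_0)$. Choose $w\in V$ with $a_\iota^\top w<0$ for all $\iota\in J$. The set of such $w$ is relatively open in $V$. Consequently, for each form that does not vanish on $V$, one of the labels $\iota$ and $-\iota$ lies in $J$.

Fix $i$. By \eqref{eq:rec}, $w\in\operatorname{rec}P$ for one of the polyhedra $P\subset E_i$. Consider a defining inequality $a_\iota^\top d\le0$ of $P$. If its form vanishes on $V$, the inequality holds on all of $E$, because $P\neq\emptyset$. Otherwise, $a_\iota^\top w\le0$ forces $\iota\in J$. Hence $E\cap C(J)\subset P\subset E_i$. As $i$ was arbitrary, $Q(I^*)\subset L$.
\end{proof}

\subsection{Binary choices for the remaining types}

We now encode a binary variable by constraints that leave no trace in the relaxed cone $R$.

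\begin{definition}
A \emph{gadget} for $S\subset\R$ is a cone $G\subset\R_+\times\R\times\R^m$, $m\ge0$, described by $\alpha\ge0$ and finitely many conditions $M(\alpha,u,z)\in T_D(y)$ with rational matrices $M$ and rational $y\in D$, such that
\begin{enumerate}[label=(G\arabic*)]
\item $u\in S$ if and only if $(1,u,z)\in G$ for some $z$;
\item for each $u\in\R$ there is some $z$ with $(0,u,z)\in G$;
\item $\conv\{z\mid(0,0,z)\in G\}=\R^m$.
\end{enumerate}
\end{definition}

If $S\neq\emptyset$, these properties imply
\begin{equation}\label{eq:hull}
 \conv G=\R_+\times\R\times\R^m .
\end{equation}
The sets that have a gadget are closed under finite intersections, by using separate variables $z$. They are also closed under the maps $S\mapsto\beta_1S+\beta_0$ with rational $\beta_0$ and $\beta_1\neq0$, by substituting $(u-\beta_0\alpha)/\beta_1$ for $u$.

The delicate case is the one where the conclusion of Lemma~\ref{lem:lineality} fails. We first cut the tangent cone down to finitely many rays.

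\begin{lemma}\label{lem:star}
Suppose $W_D(y)\not\subset T_D(y)$. There are $k\ge2$ and finitely many matrices $M_j\in\Q^{s\times k}$ such that
\[
 Z:=\{\xi\in\R^k\mid M_j\xi\in T_D(y)\text{ for all }j\}
\]
is a finite union of rational rays with $\conv Z=\R^k$.
\end{lemma}
\begin{proof}
The cone $C:=T_D(y)\cap W_D(y)$ has convex hull $W_D(y)$, so it is nonconvex. All linear maps below take values in $W_D(y)$, where membership in $C$ and in $T_D(y)$ are the same.

If $C=-C$, take $a,b$ from Lemma~\ref{lem:gap}. The two conditions $\xi_1a\pm\xi_2b\in C$ then describe the union of the coordinate axes in $\R^2$.

Otherwise, choose a rational $r_0\in C$ with $-r_0\notin C$. Write $-r_0=r_1+\dots+r_k$ with rational $r_j\in C$ and minimal $k$. Then $k\ge2$. Maximize $\sum_{j=2}^k\tau_j$ subject to
\[
 \tau_2,\dots,\tau_k\in[0,1],\qquad r_1+\sum_{j=2}^k\tau_jr_j\in C.
\]
The feasible set is a nonempty finite union of rational polytopes, so there is a rational maximizer. Replace $r_1$ by $r_1+\sum_{j\ge2}\tau_jr_j$ and $r_j$ by $(1-\tau_j)r_j$ for $j\ge2$. The sum is unchanged, so minimality of $k$ gives $\tau_j<1$ for all $j$. By maximality, the new vectors satisfy
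\begin{equation}\label{eq:extremal}
 \eta_2,\dots,\eta_k\in[0,1],\quad r_1+\sum_{j=2}^k\eta_jr_j\in C
 \quad\Longrightarrow\quad \eta_2=\dots=\eta_k=0 .
\end{equation}

Identify $\R^k$ with $\R^{k+1}/\R(1,\dots,1)$. Let $Z$ consist of the classes of all $(\xi_0,\dots,\xi_k)$ with
\[
 \sum_{j=0}^k\xi_{\pi(j)}r_j\in C\quad\text{for every permutation $\pi$ of }\{0,\dots,k\}.
\]
This is well defined because $\sum_jr_j=0$. The rays through the $k+1$ unit vectors belong to $Z$, and their convex hull is the whole space. Conversely, normalize a nonzero element of $Z$ so that $\min_j\xi_j=0$ and $\max_j\xi_j=1$. Choose $\pi$ with $\xi_{\pi(0)}=0$ and $\xi_{\pi(1)}=1$. By \eqref{eq:extremal}, $\xi$ is a unit vector.
\end{proof}

\begin{proposition}\label{prop:gadget}
If $D$ is not benign, then $\{0,1\}$ has a gadget.
\end{proposition}
\begin{proof}
It suffices to find gadgets for two finite unions $S_1,S_2$ of closed rational intervals, where $S_1$ is nonconvex and $S_2$ is bounded above and has at least two points. Indeed, after rational affine maps, $S_1\cap[0,1]=\{0,1\}$, $0\in S_2$, and $\max S_2=1$. Then $S_1\cap S_2\cap(1-S_2)=\{0,1\}$.

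\emph{Case 1: $W_D(y)\subset T_D(y)$ for all $y\in D$.} For rational $v$ and $w\in W_D(y)$, the condition $\alpha v+uw\in T_D(y)$ gives a gadget with $m=0$ for the corresponding section.

Since (I) fails, there are $y$ and $a,b\in T_D(y)$ with $b-a\in W_D(y)$ and $(a+b)/2\notin T_D(y)$. Since (II) fails and sections are finite unions of intervals, there are $y'$ and $a',b'\in T_D(y')$ with $b'-a'\in W_D(y')$ and $a'+\tau(b'-a')\notin T_D(y')$ for all large $\tau$. The last requirement says that each piece has a defining vector $h$ with $h^\top(b'-a')>0$, or with $h^\top(b'-a')=0<h^\top a'$. All these conditions are Boolean combinations of rational linear inequalities, so the four vectors can be chosen rational. The sections along the two lines are the required sets.

\emph{Case 2: $W_D(y)\not\subset T_D(y)$ for some $y$.} Let $Z\subset\R^k$ be the cone from Lemma~\ref{lem:star}, and let $\kappa$ be the number of its rays. A line that misses the origin meets $Z$ in at most $\kappa$ points. Choose linearly independent rational $r,r'\in Z$. For variables $z_1,\dots,z_{k+1}\in\R^k$, abbreviate
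\[
 z_0:=\alpha r+u(r'-r)-\sum_{j=1}^{k+1}z_j,
\]
and define $G$ by $\alpha\ge0$ and
\[
 z_0\in Z,\qquad z_j+l\alpha r\in Z,\quad z_j+l\alpha r'\in Z\qquad(j\in[k+1],\ l=0,\dots,\kappa).
\]

For $\alpha=1$, the conditions on $z_j$, $j\geq1$, force $z_j\in\R r\cap\R r'=\{0\}$, and $z_j=0$ satisfies them. So (G1) holds for $S:=\{u\mid r+u(r'-r)\in Z\}$. This set is finite and rational, and it contains $0$ and $1$.

For $\alpha=0$, the conditions say that $z_0,\dots,z_{k+1}\in Z$. By Carath\'eodory's theorem, every vector of $\R^k$ is a sum of $k$ elements of $Z$. This gives (G2).

For (G3), consider the cone $Y:=\{(z_0,\dots,z_{k+1})\in Z^{k+2}\mid\sum_jz_j=0\}$. The cyclic shifts of an element of $Y$ lie in $Y$ and sum to zero. Hence $\conv Y$ is a subspace. Let $\xi\in Z$ and $j\in[k+1]$. Write $-\xi$ as a sum of $k$ elements of $Z$, and put these in the positions other than $0$ and $j$. Both $(z_0,z_j)=(0,\xi)$ and $(z_0,z_j)=(\xi,0)$ complete this to an element of $Y$. The difference of the two has $z_j=\xi$, $z_0=-\xi$, and no other nonzero entry. After deleting $z_0$, these differences span $\R^{k(k+1)}$. This proves (G3), and we take $S_1:=S_2:=S$.
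\end{proof}

\subsection{Proofs of the main results}

Both theorems use the following reduction.

\begin{lemma}\label{lem:reduction}
Let $D$ not be benign. From a 3-CNF formula $\psi(u,v)$ with $u\in\{0,1\}^p$, $p\ge0$, one can construct in polynomial time an affine instance whose point is not S-stationary, and is S-qualified if and only if $\forall u\,\exists v\,\psi(u,v)$ holds. If $p=0$ and $\psi$ is unsatisfiable, the point is a local minimizer.
\end{lemma}
\begin{proof}
For each clause, append a new variable $v'$ to $v$, and let $\Sigma$ be the sum of its three literals, written as an affine function. Let $\ell_1,\dots,\ell_N$ be the list of all components of the extended vector $v$ and all functions $\Sigma-1-v'$. For $u\in\{0,1\}^p$, the formula $\psi(u,\cdot)$ is satisfiable if and only if some real $v$ gives $\ell_j(u,v)\in\{0,1\}$ for all $j$. Let $\hat\ell_j(\alpha,u,v)$ be the linear function that equals $\ell_j$ for $\alpha=1$.

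Take a gadget $G$ for $\{0,1\}$. On $x=(\alpha,u,v,z^1,\dots,z^N)$, impose
\begin{equation}\label{eq:reduction}
 \alpha\ge0,\qquad 0\le u_l\le\alpha\quad(l\in[p]),\qquad
 (\alpha,\hat\ell_j(\alpha,u,v),z^j)\in G\quad(j\in[N]).
\end{equation}
Write each condition $Mx\in T_D(y)$ occurring here as $y+Mx\in D$. With $f(x):=-\alpha$ and $\bar x:=0$, this gives an affine instance whose cone $L$ is described by \eqref{eq:reduction}.

By \eqref{eq:hull}, the relaxed conditions $Mx\in\conv T_D(y)$ follow from $\alpha\ge0$. Therefore
\[
 R=\{x\mid\alpha\ge0,\ 0\le u_l\le\alpha\text{ for }l\in[p]\},\qquad U=\{x\mid\alpha=0,\ u=0\},
\]
and $\bar x$ is not S-stationary. By (G3), $\conv(L\cap U)$ contains all vectors with $(\alpha,u,v)=0$. By (G2), $L\cap U$ projects onto the whole $v$-space. Hence $\conv(L\cap U)=U$.

The edges of $R$ are given by $e=(1,u,0,\dots,0)$ with $u\in\{0,1\}^p$. By (G1), $e+U$ meets $L$ if and only if $\psi(u,\cdot)$ is satisfiable. Lemma~\ref{lem:criterion} gives the stated equivalence. If $p=0$ and $\psi$ is unsatisfiable, then $\alpha=0$ on $L$, so $\bar x$ is a local minimizer.
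\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
For (a), run Algorithm~\ref{alg:descent}, deciding each test by linear programming. One more linear program gives a multiplier or an element of $Q(I^*)$. Correctness follows from Proposition~\ref{prop:descent} and Lemma~\ref{lem:criterion}. Assertion (b) is Lemma~\ref{lem:reduction} with $p=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recognition}]
(a) In this case $L=R$.

(b) We claim that $\conv L\ne R$ if and only if Algorithm~\ref{alg:descent}, run with $c:=\sum_{\iota\in I_0}a_\iota$, reports failure for some ordering of $I_0$ in Step~2. Such an ordering is a certificate, so the claim gives membership in coNP. One direction is Proposition~\ref{prop:descent}. Conversely, let $\conv L\neq R$. By Lemmas~\ref{lem:criterion} and~\ref{lem:lineality}, there is an edge $U+\R_+e$ with $L\cap(e+U)=\emptyset$. List first the labels whose forms vanish on it. The function $c^\top d$ is zero on $U$ and negative on $R\setminus U$, so Step~2 ends with this edge. The edge contains no descent direction from $L$, so the algorithm must report failure.

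For hardness, choose a rational $y$ with nonconvex $T_D(y)$, and take $a,b\in T_D(y)$ from Lemma~\ref{lem:gap}. Given an instance of the disjoint paths problem, add two arcs $(t_1,s_2)$ and $(t_2,s_1)$, numbered $1$ and $2$. Require that $x$ be a nonnegative circulation with $y+x_1a+x_2b\in D$. At $\bar x=0$, the cone $R$ consists of all nonnegative circulations, and $L=\{x\in R\mid x_1x_2=0\}$. The edges of $R$ are generated by the simple directed cycles. Hence $\bar x$ fails to be S-qualified exactly if a simple cycle contains both new arcs, that is, exactly if the two disjoint paths exist.

(c) Hardness follows from Lemma~\ref{lem:reduction}. For membership, recall that $R$ is generated by vectors of polynomial encoding length. By Carath\'eodory's theorem, $\conv L=R$ means that every $d\in R$ of at most this length lies in a sum of $n$ convex cones, each obtained from $L$ by selecting one piece of every $T_i$. Once $d$ and the selections are given, this is a linear feasibility problem.
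\end{proof}

\section{A penalty method for benign types}\label{sec:penalty}

We return to continuously differentiable data and assume that $D$ is benign. An iterative method only sees points near $\bar x$, where the active constraints and the outcomes of the tests \eqref{eq:test} may differ from those at $\bar x$. We therefore run Algorithm~\ref{alg:descent} with a tolerance.

Given $x\in\R^n$ and $\nu\ge1$, define $d_\nu(x)$ as follows. Determine the cones $T_i$ from the signs of the slacks at $F_i(x)$, treating slacks of modulus at most $1/\nu$ as zero. If these signs do not belong to a point of $\Gamma$, put $d_\nu(x):=0$. Otherwise, run Algorithm~\ref{alg:descent} with $A_i:=F_i'(x)$, $c:=\nabla f(x)$, and a fixed ordering of the labels. Declare \eqref{eq:test} solvable if
\begin{equation}\label{eq:residual}
 \min\Bigl\{\norm{M_1^\top\lambda+M_2^\top\mu}\ \Big|\ 0\le\lambda_j\le\nu,\ \mu\ge0,\ \textstyle\sum_j\mu_j=1\Bigr\}>\frac1\nu .
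\end{equation}
If the algorithm returns $I^*$, let $-d_\nu(x)$ be the element of least norm in $c+\sum_{\iota\in I^*}[0,\nu]\,a_\iota$. If it does not, put $d_\nu(x):=0$. An evaluation of $d_\nu$ takes $O(q^2)$ convex least-squares problems, although $\Gamma$ may have $t^q$ convex pieces.

\begin{lemma}\label{lem:robust}
Let $\bar x\in X$ be S-qualified but not S-stationary. There are $\bar d\in L$ with $\nabla f(\bar x)^\top\bar d<0$ and $\bar\nu\geq1$ such that, for each fixed $\nu\ge\bar\nu$, we have $d_\nu(x)\to\bar d$ as $x\to\bar x$.
\end{lemma}
\begin{proof}
Consider one of the finitely many possible tests, with data taken at $\bar x$. If it has a solution $d$ of unit length, the minimum in \eqref{eq:residual} is at least $\min_j|(M_2d)_j|>0$ for every $\nu$. If it has no solution, Motzkin's transposition theorem shows that the minimum is zero for large $\nu$. For fixed $\nu$, the minimum depends continuously on the data.

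Hence, for each large $\nu$ and all $x$ close enough to $\bar x$, the signs of the slacks and all test outcomes agree with the exact ones at $\bar x$. By Proposition~\ref{prop:descent}, the algorithm then returns a set $I^*$ with $\emptyset\neq Q(I^*)\subset L$ at $\bar x$, and this set does not depend on $x$ or $\nu$.

Let $\bar d$ be the projection of $-\nabla f(\bar x)$ onto $C(I^*)$, taken at $\bar x$. Then $\nabla f(\bar x)^\top\bar d=-\norm{\bar d}^2<0$, so $\bar d\in L$. Moreau's decomposition gives $d_\nu(\bar x)=\bar d$ for large $\nu$. Convergence follows from compactness of $[0,\nu]^{I^*}$ and uniqueness of the element of least norm.
\end{proof}

A step along $\bar d$ may leave the feasible set. Put $\theta(x):=\dist(F(x),\Gamma)$. To restore feasibility, we use a Polyak--\L ojasiewicz inequality for $\theta^2$.

\begin{definition}
Condition (PL) holds at $\bar x\in X$ if there is $\sigma>0$ such that
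\[
 \norm{F'(x)^\top(F(x)-y)}\ge\sigma\,\theta(x)
\]
for all $x$ near $\bar x$ and all $y\in\Pi_\Gamma(F(x))$.
\end{definition}

This condition only restricts multipliers that a quadratic penalty can produce. It is thus algorithm-specific in the sense suggested in \cite[Remark~4.12]{KM}.

\begin{remark}\label{rem:PL}
Condition (PL) holds if no nonzero $\lambda\in N_\Gamma(F(\bar x))$ satisfies $F'(\bar x)^\top\lambda=0$. To see this, normalize $F(x)-y$ and pass to the limit.

It also holds if, for each convex piece $\Gamma'$ of $\Gamma$ containing $F(\bar x)$, an error bound $\dist(x,F^{-1}(\Gamma'))\le\kappa\dist(F(x),\Gamma')$ is valid near $\bar x$. Indeed, for $x$ near $\bar x$, the point $y$ is the projection of $F(x)$ onto such a piece. Put $r:=F(x)-y$, and choose $x'\in F^{-1}(\Gamma')$ with $\norm{x-x'}\le\kappa\norm r$. Then
\[
 \norm r^2\le r^\top(F(x)-F(x'))\le\kappa\norm r\,\norm{F'(x)^\top r}+\tfrac12\norm r^2 .
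\]
By Hoffman's bound, (PL) therefore holds whenever $F$ is affine.
\end{remark}

A \emph{restoration step} replaces $z$ by
\[
 z^+:=z-\norm{F'(z)}^{-2}F'(z)^\top(F(z)-y),\qquad y\in\Pi_\Gamma(F(z)),
\]
with $z^+:=z$ if $F'(z)=0$. Restoring trial points before comparing penalty values is also the key device in \cite{BM}.

\begin{lemma}\label{lem:restore}
Let (PL) hold at $\bar x$. There are $\varepsilon>0$ and $\gamma\in(0,1)$ such that restoration steps map the open set $\Omega:=\{z\mid\norm{z-\bar x}+4\theta(z)/\sigma<\varepsilon\}$ into itself and satisfy there
\[
 \theta(z^+)\le\theta(z)-\tfrac\sigma4\norm{z^+-z}\le\gamma\,\theta(z).
\]
\end{lemma}
\begin{proof}
Choose $\varepsilon$ so that (PL) holds and $F'$ varies by at most $\sigma/4$ on the closed ball of radius $\varepsilon$ around $\bar x$. Let $\bar M\ge\sigma$ bound $\norm{F'}$ on this ball. Take $z\in\Omega$ with $\theta:=\theta(z)>0$, and put $r:=F(z)-y$, $g:=F'(z)^\top r$, $M:=\norm{F'(z)}$, and $\beta:=\norm{z^+-z}=\norm g/M^2$.

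From $\sigma\theta\le\norm g\le M\theta$ we get $\sigma\theta/\bar M^2\le\beta\le\theta/\sigma$. In particular, $z^+$ lies in the ball. Moreover,
\[
 \norm{r+F'(z)(z^+-z)}^2\le\theta^2-\norm g^2/M^2\le\theta^2-\sigma\theta\beta\le(\theta-\sigma\beta/2)^2 .
\]
The linearization error is at most $\sigma\beta/4$, so $\theta(z^+)\le\theta-\sigma\beta/4$. This gives $z^+\in\Omega$ and the claim with $\gamma:=1-\sigma^2/(4\bar M^2)$.
\end{proof}

The method keeps a list of trial points and uses the best one to start each penalty subproblem. Put $\phi_k:=f+2^{k-1}\theta^2$.

\begin{algorithm}\label{alg:penalty}
Choose $x^0\in\R^n$ and set $\mathcal Z:=\{x^0\}$. For $k=1,2,\dots$, do the following.
\begin{enumerate}[label=\arabic*.]
\item For $\nu=2,4,\dots,2^k$, add $x^{k-1}+\nu^{-1}d_\nu(x^{k-1})$ to $\mathcal Z$.
\item Replace each point of $\mathcal Z$ by the result of $k$ restoration steps.
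\item Find $x^k$ and $y^k\in\Pi_\Gamma(F(x^k))$ such that, with $\lambda^k:=2^k(F(x^k)-y^k)$,
\begin{equation}\label{eq:inner}
 \phi_k(x^k)\le\min_{z\in\mathcal Z}\phi_k(z),\qquad
 \norm{\nabla f(x^k)+F'(x^k)^\top\lambda^k}\le1/k .
\end{equation}
\end{enumerate}
\end{algorithm}

If $\phi_k$ has bounded sublevel sets, finitely many gradient steps achieve \eqref{eq:inner}. Indeed, at a point $x$ with $y\in\Pi_\Gamma(F(x))$, the smooth function $f+2^{k-1}\norm{F-y}^2$ majorizes $\phi_k$ and equals it at $x$. Its gradient is uniformly continuous in $(x,y)$ on bounded sets. So an Armijo step lowers $\phi_k$ by a fixed amount as long as the second inequality fails.

\begin{theorem}\label{thm:penalty}
Let $D$ be benign, and let $\bar x$ be an accumulation point of a sequence generated by Algorithm~\ref{alg:penalty}.
\begin{enumerate}
\item If $x^0\in X$, then $\bar x\in X$.
\item If $\bar x\in X$, then $\bar x$ is AM-stationary. If (PL) also holds at $\bar x$, then $\bar x$ is M-stationary.
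\item If $\bar x\in X$ is S-qualified and satisfies (PL), then $\bar x$ is S-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A feasible $x^0$ stays in $\mathcal Z$, so $2^{k-1}\theta(x^k)^2\le f(x^0)-f(x^k)$. Pass to the limit along a subsequence converging to $\bar x$.

(b) Along that subsequence, $y^k\to F(\bar x)$ and $\lambda^k\in\widehat N_\Gamma(y^k)$. This gives AM-stationarity. Under (PL), we eventually have $\sigma\norm{\lambda^k}\le\norm{\nabla f(x^k)}+1/k$ there. Any accumulation point of these multipliers proves M-stationarity.

(c) Suppose that $\bar x$ is not S-stationary. Take $\bar d,\bar\nu$ from Lemma~\ref{lem:robust} and $\varepsilon,\gamma,\Omega$ from Lemma~\ref{lem:restore}. Let $\Lambda$ be a Lipschitz constant of $f$ on the ball of radius $\varepsilon$ around $\bar x$. Then $\Psi:=f+4\Lambda\theta/\sigma$ does not increase under restoration steps in $\Omega$.

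Since $\bar d\in L$, we have $\theta(\bar x+\bar d/\nu)=o(1/\nu)$. We can therefore fix a power of two $\nu\ge\max\{2,\bar\nu\}$ such that $\bar x+\bar d/\nu$ lies in the open set
\[
 \Omega':=\{z\in\Omega\mid\Psi(z)<f(\bar x)\}.
\]
By Lemma~\ref{lem:robust}, in some iteration $k_0$ a point $z\in\Omega'$ enters the list. Let $z^k$ be its successor after Step~2 of iteration $k\ge k_0$. Then
\[
 f(z^k)\le\Psi(z),\qquad \theta(z^k)\le\gamma^{k_0+(k_0+1)+\dots+k}\,\theta(z).
\]
Thus $2^k\theta(z^k)^2\to0$, and \eqref{eq:inner} yields
\[
 \limsup_{k\to\infty}f(x^k)\le\limsup_{k\to\infty}\phi_k(z^k)\le\Psi(z)<f(\bar x).
\]
This is impossible, because $\bar x$ is an accumulation point.
\end{proof}

The assumption of S-qualification in (c) is unavoidable for a guarantee that covers all objectives. At any other feasible point, some smooth objective has its unique global minimum without being S-stationary, see \cite[Theorem~6.11]{RW}. The next example shows that (PL) cannot be dropped either.

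\begin{example}
Minimize $-x_1$ subject to $x_1^3-x_2^2\le0$. At the origin, $T_X(0)=L=R=\R^2$, so this point is S-qualified but not S-stationary. On the axis $x_2=0$, all gradients are parallel to the axis. If $x^0$ lies on it and Step~3 uses gradient steps, all iterates stay on it. Then \eqref{eq:inner} forces $x^k\to0$.
\end{example}

\section{Application to orthodisjunctive optimization}\label{sec:ortho}

The type $D$ is \emph{orthodisjunctive} if each $D^j$ is a product of intervals \cite{BCH}. For such types, only one of the conditions in Definition~\ref{def:benign} is needed.

\begin{proposition}
An orthodisjunctive type is benign if and only if all its sections are convex.
\end{proposition}
\begin{proof}
We show that (II) implies (I). The cone $T_D(y)$ is closed under multiplying single coordinates by nonnegative numbers, so $W_D(y)$ is a coordinate subspace. For $v\perp W_D(y)$, the set $\{w\in W_D(y)\mid v+w\in T_D(y)\}$ is therefore empty or a closed cone. Under (II), such a cone is a subspace, by the argument in Lemma~\ref{lem:lineality}. Hence all sections are convex.
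\end{proof}

The classification separates the standard problem classes.

\begin{corollary}\label{cor:classes}
The following types of pairs $(a,b)\in\R^2$ are benign but not locally convex:
\begin{center}
\begin{tabular}{ll}
complementarity constraints & $a\ge0,\ b\ge0,\ ab=0$,\\
vanishing constraints & $a\ge0,\ ab\le0$,\\
reformulated cardinality constraints & $0\le a\le1,\ ab=0$,\\
relaxed probabilistic constraints & $0\le a\le1,\ ab\le0$.
\end{tabular}
\end{center}
Switching constraints $ab=0$ and or-constraints $\min\{a,b\}\le0$ are not benign. Neither is the cardinality type, consisting of the vectors in $\R^s$ with at most $\kappa$ nonzero entries, for fixed $1\le\kappa<s$.
\end{corollary}
\begin{proof}
For the first four types, the tangent cone is nonconvex exactly at the origin. For complementarity constraints, $W_D(0)=\{0\}$. For the other three, $W_D(0)=\{0\}\times\R$, and each section is empty, a point, a half-line, or $\R$. For the last three types, $W_D(0)$ is the whole space and $T_D(0)$ is not, so Lemma~\ref{lem:lineality} applies.
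\end{proof}

The hardness statement for the cardinality type concerns instances with many such constraints on affine images of $x$. It makes no claim about a single sparsity constraint.

Condition (II) matters outside the orthodisjunctive class.

\begin{example}
The sections of $D':=\{(a,b)\mid0\le a\le|b|\}$ are $\emptyset$, $\R$, and complements of bounded open intervals. So $D'$ satisfies (II) but not (I). The vanishing type $D''$ satisfies (I) but not (II). Problems with constraints of both kinds correspond to the type $D'\times D''$, which satisfies neither. Thus two benign types can become hard when they are combined.
\end{example}

We close with a degenerate class of complementarity-constrained problems on which all assumptions of Theorem~\ref{thm:penalty}(c) hold at every feasible point.

\begin{example}
Consider flows in a digraph with given supplies and capacities, where each node may use at most one outgoing arc. This is expressed by complementarity between distinct arcs with the same tail. The constraints are affine, so (PL) holds.

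At any feasible flow, $R$ consists of circulations with sign restrictions on single arcs. Each $d\in R$ is a sum of flows around simple undirected cycles whose nonzero entries have the signs of $d$. These summands lie in $R$. Each of them is positive on at most one outgoing arc per node, so it lies in $L$. Hence every feasible flow is S-qualified, and all feasible accumulation points of Algorithm~\ref{alg:penalty} are S-stationary for every smooth objective.

The choice of the branch matters here. Take the complete digraph on $m\ge3$ nodes with zero supplies and positive capacities. Give cost $-1$ to the arcs of one Hamiltonian cycle and cost $m$ to all others. Every other directed cycle has positive cost. So at the zero flow, just one of the $(m-1)^m$ selections of outgoing arcs admits descent. Algorithm~\ref{alg:descent} finds it in polynomial time.
\end{example}

\section{Final remarks}\label{sec:final}

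For affine data, the sections of a constraint type determine both how hard it is to recognize that S- or SAS-stationarity is necessary and whether this necessity can be used efficiently. For benign types, the resulting procedure also gives S-stationary limits at S-qualified points of nonlinear problems under (PL).

Three matters remain open. For nonlinear data without AS-regularity, we have not characterized the points at which SAS-stationarity is necessary. Theorem~\ref{thm:penalty} is asymptotic and gives no bound on the total work. Finally, the classification keeps the type fixed, so families of types of growing dimension need a separate analysis.

\end{document}
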